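# A single patch can sustain a large rock-paper-scissor metacommunity without spatial heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schreiber and Killingback showed that a rock-paper-scissor metacommunity is extinction prone when its exclusion rates have a larger product than its invasion rates: once a strategy is rare enough, diversity is lost. We ask how rare is rare enough in a large landscape. We replicate every patch $N$ times, keeping dispersal balanced and all patches connected with comparable strength. Replication changes no invasion or exclusion rate, but it reveals a second critical dispersal rate. Suppose that the metacommunity is extinction prone, that the basal reproductive rate is $a$, and that in habitat $h$ winners gain $b^h$ and losers pay $c^h$. Define $d^\dagger$ by
$$\frac{d^\dagger}{1-d^\dagger}=\max_h\frac{b^h\big((b^h)^2+b^hc^h+(c^h)^2\big)}{a\,(2b^h+c^h)^2}.$$
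For dispersal rates below $d^\dagger$ and large $N$, seeding one patch of a rock landscape with paper and scissor can make all three strategies persist forever, even if all patches are identical. There are then exponentially many coexistence attractors, and the regional frequency below which collapse is certain is polynomially small in $N$. For dispersal rates above $d^\dagger$, provided that $c^h\le 4b^h$ in every habitat, this frequency is bounded away from zero uniformly in $N$. For strategy-dependent payoffs we give a sufficient condition for each outcome. The condition for coexistence holds for all payoffs when dispersal is low enough.

**Keywords:** rock-paper-scissor game, heteroclinic cycle, metacommunity dynamics, invasion rates, alternative stable states

**Author's Summary:** Invasion rates describe a strategy that is rare in every patch. In a large landscape, a strategy can be regionally rare and yet common in a few patches. We show that this difference can decide the fate of an intransitive community. When dispersal is limited, a patch containing all three strategies can stay out of step with the rest of a large landscape indefinitely. Immigration keeps this patch diverse, and its emigrants keep the landscape from losing a strategy. The patch need not differ from the others in anything but its history.

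## Introduction

Cycles of competitive dominance can maintain diversity, but they can also destroy it. When losing a rock-paper-scissor contest costs more than winning pays, a well-mixed community oscillates with growing amplitude and approaches a heteroclinic cycle of single-strategy states (May and Leonard, 1975; Hofbauer and Sigmund, 1998). Local interactions on a lattice can prevent this collapse (Durrett and Levin, 1997; Kerr et al., 2002; Reichenbach et al., 2007).

Schreiber and Killingback (2013), building on Hofbauer and Schreiber (2010), treated the problem for patches coupled by dispersal. Their criterion compares three invasion rates with three exclusion rates. It yields a critical dispersal rate $d^*$, below which the metacommunity persists and above which the heteroclinic cycle attracts. Variation among patches is essential to this mechanism. With identical patches, the six rates are those of a single patch.

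The criterion comes from a linearization in which a rare strategy is rare everywhere. Regional rarity is a weaker property. A newly introduced strategy, for instance, may be common in one patch among thousands, and the linearization does not describe that patch. Does regional rarity still lead to collapse when there are many patches?

In this paper we show that the answer depends on a quantity that the six rates do not measure: the growth rate of scissor in a patch where paper holds its own against immigrating rock. When the three strategies have symmetric payoffs and costs are at most four times benefits, this gives an explicit and sharp threshold $d^\dagger$. Below $d^\dagger$, sufficiently large extinction prone metacommunities have many stable coexistence states, with or without spatial heterogeneity. Above $d^\dagger$, a fixed degree of regional rarity is fatal however large the landscape.

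## Model and Methods

### Evolutionary games in large landscapes

We use the model of Schreiber and Killingback (2013). Rock, paper and scissor are strategies $1,2,3$, with indices read modulo $3$. There are $q$ habitats with $N$ patches each, and $n=qN$ patches in total. The case $q=1$ is a landscape of identical patches. In a patch of habitat $h$ with strategy frequencies $x$, the reproductive rate of strategy $i$ and the mean reproductive rate are
$$f_i^h(x)=a+b_i^hx_{i-1}-c_i^hx_{i+1},\qquad w^h(x)=\sum_ix_if_i^h(x),$$
where $b_i^h>0$ and $0<c_i^h<a$. The basal rate $a$ and the mortality rate are the same in all patches, and we scale both to $1$. A patch index on a payoff refers to the habitat of that patch.

A fraction $d\in(0,1)$ of offspring disperse, and a fraction $\pi_{sr}$ of the dispersers from patch $s$ land in patch $r$. The dispersal matrix $D$ has entries $d_{sr}=(1-d)\mathbf 1_{\{s=r\}}+d\pi_{sr}$. We make two assumptions throughout.

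* *The landscape is well connected:* $1/(\Lambda n)\le\pi_{sr}\le\Lambda/n$ for a fixed $\Lambda\ge1$.
* *Dispersal is balanced:* for each pair of habitats, all row and column sums of the corresponding $N\times N$ block of $\pi$ equal $1/q$.

The main example is $\pi_{sr}=1/n$. This is the all-to-all coupling simulated by Schreiber and Killingback, whose dispersing fraction is $d(n-1)/n$ in our notation.

Put $\theta=d/(1-d)$. The frequency $x_i^r$ of strategy $i$ in patch $r$ satisfies
$$\frac{dx_i^r}{dt}=-x_i^r+\frac{x_i^rf_i^r(x^r)+\theta p_i^r}{w^r(x^r)+\theta\sum_jp_j^r},\qquad p_i^r=\sum_s\pi_{sr}\,x_i^sf_i^s(x^s).\tag{1}$$
The regional frequency of strategy $i$ is $y_i=\frac1n\sum_rx_i^r$.

The invasion rate $\mathcal I_i$ and the exclusion rate $\mathcal E_i$ are defined by letting $\mathcal I_i$ and $-\mathcal E_i$ be the dominant eigenvalues of
$$Q_i^+=-I+D^T\operatorname{diag}(1+b_i^r)\quad\text{and}\quad Q_i^-=-I+D^T\operatorname{diag}(1-c_i^r).$$
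By balance, these matrices and their transposes preserve the vectors that are constant on each habitat, and act on them as they do for $N=1$. Hence the six rates, and the associated positive left and right eigenvectors, do not depend on $N$ or $\pi$. The column sums show that $\mathcal I_i$ lies between the smallest and largest $b_i^h$, and $\mathcal E_i$ between the smallest and largest $c_i^h$.

The metacommunity is permanent if $\prod_i\mathcal I_i>\prod_i\mathcal E_i$ (Schreiber and Killingback, 2013). We study the *extinction prone* case
$$\prod_{i=1}^3\mathcal I_i<\prod_{i=1}^3\mathcal E_i.\tag{2}$$

### Analytical methods

We say that a solution *collapses* if $\min_i\max_rx_i^r(t)\to0$ as $t\to\infty$. The *collapse margin* is
$$\delta_N=\sup\Big\{\delta\in[0,1]:\ \text{every solution with }\min_iy_i(0)\le\delta\text{ collapses}\Big\}.$$
It is zero for a permanent metacommunity. A *coexistence attractor* is a compact invariant set on which all frequencies are positive and which uniformly attracts a neighborhood of itself.

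We combine average Lyapunov functions (Hofbauer, 1981; Schreiber, 2000) for one patch with differential inequalities for the whole landscape. **All constants may depend on the payoffs, $q$, $d$ and $\Lambda$, but not on $N$ or $\pi$.** The proofs of the two theorems are in the Appendices.

## Results

### Local coexistence

Consider one patch in a very large landscape held by strategy $k$. Dropping the habitat index, its limiting dynamics are
$$\frac{dx_i}{dt}=-x_i+\frac{x_if_i(x)+\theta\,\mathbf 1_{\{i=k\}}}{w(x)+\theta}.\tag{3}$$
We call (3) a *test patch*. Each strategy $j\ne k$ has per-capita growth rate
$$\gamma_j(x)=\frac{f_j(x)-w(x)-\theta}{w(x)+\theta}.$$

When strategy $k+1$ is absent, $\gamma_{k-1}<0$, and solutions converge to the pure state $\mathbf e_k$. When strategy $k-1$ is absent,
$$f_{k+1}-w=g_k(x_k),\qquad g_k(z)=z\big(b_{k+1}z+c_k(1-z)\big).$$
On this edge, $f_{k-1}-f_{k+1}$ has the sign of $\xi_k-x_k$, where
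$$\xi_k=\frac{b_{k-1}}{b_{k-1}+c_{k-1}+b_{k+1}}.$$

Suppose that $\theta<b_{k+1}=g_k(1)$. Since $g_k(0)=0$ and $g_k$ has degree at most two, $g_k=\theta$ has exactly one root in $(0,1)$. The corresponding equilibrium $\hat x$ attracts every point of this edge other than $\mathbf e_k$. Strategy $k-1$ invades $\hat x$ exactly when $\hat x_k<\xi_k$, that is, when $\theta<g_k(\xi_k)$. This motivates two conditions on a habitat.

**(R)** *Refuge condition:* $\theta<\min\{b_{k+1},\,g_k(\xi_k)\}$ for $k=1,2,3$.

**(F)** *Flushing condition:* $\gamma_{k-1}<0$ at every equilibrium of (3), for $k=1,2,3$.

Every habitat satisfies (R) when $d$ is small enough.

For *symmetric payoffs*, $b_i=b$ and $c_i=c$, we have $\xi_k=\xi=b/(2b+c)$ and
$$g_k(\xi)=\Theta(b,c):=\frac{b(b^2+bc+c^2)}{(2b+c)^2}<b.$$
Therefore
$$\text{(R) holds if and only if }\theta<\Theta(b,c).\tag{4}$$

To check (F), take $k=1$. The function $g_1$ increases on $[0,\xi]$ because $\xi<1/2$. Hence all boundary equilibria have $\gamma_3<0$ when $\theta>\Theta$. An interior equilibrium lies on the line $f_2=f_3$, so it has the form
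$$x(s)=(1-s)\big(\tfrac13,\tfrac13,\tfrac13\big)+s\,(\xi,1-\xi,0),\qquad s<1.$$
On this line $f_2-f_1=s\Theta/\xi$. The equilibrium condition $\theta=f_2-w=x_1(f_2-f_1)$ forces $s>0$ and reads
$$\theta=\frac{\Theta}{\xi}\,s\Big(\frac13-s\big(\tfrac13-\xi\big)\Big).$$
If $c\le4b$, then $\xi\ge1/6$, and the right side increases from $0$ to $\Theta$ on $[0,1]$. If $c>4b$, its maximum is $(b^2+bc+c^2)/(12(c-b))$, which exceeds $\Theta$. Consequently
$$\text{(F) holds if}\quad\theta>\begin{cases}\Theta(b,c)&\text{when }c\le4b,\\[2pt]\dfrac{b^2+bc+c^2}{12(c-b)}&\text{when }c>4b.\end{cases}\tag{5}$$

### Metacommunity coexistence

**General payoffs.** In the full model no strategy holds the landscape forever, and every patch affects all the others. Our first result shows that the diversity of a test patch survives both complications.

**Theorem 1.** *Assume (2), and suppose that some habitat satisfies (R). There are positive constants $\alpha_0,\beta,\rho,\kappa,C$ such that the following hold for every $N$ and every set $J$ of $\alpha n$ patches with $0<\alpha\le\alpha_0$.*

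*(a) Suppose that every patch outside $J$ initially contains only rock. Suppose also that a patch $r\in J$ has a habitat satisfying (R) and has $\min_ix_i^r(0)\ge\alpha^\beta$. Then, for all sufficiently large $t$,*
$$x_i^r(t)\ge\rho\quad\text{and}\quad x_i^s(t)\ge\kappa/n\qquad\text{for all strategies }i\text{ and patches }s.$$

*(b) Suppose that the habitat of every patch in $J$ satisfies (R). Then there is a coexistence attractor $\mathcal A_J$ at every point of which*
$$J=\{r:\ \min_ix_i^r\ge\rho\}.$$
*Solutions in $\mathcal A_J$ pass through successive reigns of rock, paper and scissor, during which the reigning strategy has regional frequency at least $0.9$. Reigns last between $\kappa\log(1/\alpha)$ and $C\log(1/\alpha)$, and are separated by transitions of length at most $C$. Moreover,*
$$\rho\alpha\le\liminf_{t\to\infty}\min_iy_i(t)\le C\alpha.$$

We call the patches of $J$ in part (b) *refuges*. One refuge suffices once $n\ge1/\alpha_0$. Different sets of refuges give different attractors, so the number of coexistence attractors grows at least exponentially with $N$. The lower bound $\rho$ inside a refuge does not deteriorate as the landscape grows.

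The second result bounds the collapse margin from below.

**Theorem 2.** *Assume (2).*

*(a) There is a constant $C$ such that $\delta_N\ge(2n)^{-C}$ for all $N$.*

*(b) If every habitat satisfies (F), there is a constant $\kappa>0$ such that $\delta_N\ge\kappa$ for all $N$.*

Part (b) places no restriction on the spatial distribution of the rare strategy, which may initially fill entire patches.

**Symmetric payoffs.** Combining the theorems with (4) and (5) gives the threshold.

**Corollary.** *Suppose that $b_i^h=b^h$ and $c_i^h=c^h$ for all $i,h$, and that (2) holds. Define $d^\dagger$ by $d^\dagger/(1-d^\dagger)=\max_h\Theta(b^h,c^h)$.*

*(i) If $d<d^\dagger$, the conclusions of Theorem 1 hold, and $(2n)^{-C}\le\delta_N\le n^{-1-\beta}$ for all large $N$.*

*(ii) If $d>d^\dagger$ and $c^h\le4b^h$ for all $h$, then $\inf_N\delta_N>0$.*

For the upper bound in (i), apply Theorem 1(a) to a single patch with $x_2=x_3=n^{-\beta}$. This initial state approaches the rock equilibrium uniformly over patches as $N\to\infty$, yet it does not collapse.

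**Examples.** Consider identical patches with symmetric payoffs and $c>b$. Every isolated patch is extinction prone, and (2) holds for every $d$. However,
$$3(b^2+bc+c^2)-(2b+c)^2=(c-b)(2c+b)>0,$$
so $\Theta>b/3$. In unscaled units, sufficiently large homogeneous landscapes therefore have coexistence attractors whenever
$$\frac d{1-d}\le\frac b{3a},$$
whatever the cost of losing.

In their first numerical scenario, Schreiber and Killingback take $q=30$, $a=3$, $c^h=1+(h-1)\sigma/30$ and $b^h=0.85c^h$. For $0\le\sigma\le0.18$ every benefit is smaller than every cost, so the metacommunity is extinction prone at all dispersal rates. The habitat with $c^h=1$ alone gives $d^\dagger>0.09$. Sufficiently large replicates of these landscapes thus support stable coexistence at any given $d\le0.09$.

## Discussion

The coexistence in Theorem 1 rests on a feedback. The bulk of the landscape is extinction prone, so it stays near each pure state for a long time. During a reign of rock, a refuge receives a steady supply of rock. This supports paper, which in turn supports scissor. The refuge exports scissor, so the regional decline of scissor stops at a frequency of order $\alpha$. The transitions between reigns are too brief to bring the refuge into step with the bulk. They are also too brief for the bulk patches to become refuges, which keeps the supply of immigrants steady.

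The thresholds $d^*$ and $d^\dagger$ respond differently to the payoffs. Higher costs raise exclusion rates and work against permanence. In contrast, $\Theta(b,c)$ increases with $c$, because higher costs help paper to suppress immigrating rock. Also, $d^*$ depends on the variation among habitats, whereas $d^\dagger$ is set by one habitat alone.

Several earlier findings are related to ours. Levin (1974) showed that identical patches can maintain competitors by settling into different locally stable states. Our refuges require no stable coexistence state in isolation. Tachikawa (2003) found many periodic attractors in simulations of a lattice of coupled heteroclinic cycles, and Pikovsky and Nepomnyashchy (2023) found chaos in two coupled cycles with opposite orientations. Serrao and Täuber (2021) showed by simulation that a small region with favorable parameters can stabilize a larger May–Leonard system. Here the refuge needs no favorable parameters. The effect of immigration on a test patch parallels that of one-way mutation (Toupo and Strogatz, 2015), and a refuge resembles the solitary states of coupled oscillators (Maistrenko et al., 2014).

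The closest work with all-to-all dispersal is that of Roy et al. (2020) and Pearce et al. (2020). Using mean-field theory and simulations, they found that asynchronous fluctuations can maintain communities with many species. Roy et al. also emphasized that interactions can create long-lived source patches. To our knowledge, the attractors of Theorem 1, the uniform collapse of Theorem 2 and the threshold separating them have not been established before.

Our results have limits. Theorem 1 gives stable coexistence but not permanence, and we have not computed how many patches it requires. Theorem 2 does not exclude attractors on which all strategies are regionally common. We have not treated the borderline cases of equality in (2) or $d=d^\dagger$. When $c>4b$, or when payoffs differ among strategies, there can be dispersal rates at which neither (R) nor (F) holds, and we have not located the threshold in that range.

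The theory suggests an experiment with a large array of identical, extinction prone cultures. Below $d^\dagger$, an inoculum of two strategies placed in one culture of the third should be able to maintain diversity throughout the array. That culture should remain mixed while the others cycle together.

## References

Durrett, R. and Levin, S. A. (1997). Allelopathy in spatially distributed populations. *J. Theor. Biol.* 185, 165–171.

Hofbauer, J. (1981). A general cooperation theorem for hypercycles. *Monatsh. Math.* 91, 233–240.

Hofbauer, J. and Schreiber, S. J. (2010). Robust permanence for interacting structured populations. *J. Differential Equations* 248, 1955–1971.

Hofbauer, J. and Sigmund, K. (1998). *Evolutionary Games and Population Dynamics.* Cambridge University Press.

Kerr, B., Riley, M. A., Feldman, M. W. and Bohannan, B. J. M. (2002). Local dispersal promotes biodiversity in a real-life game of rock-paper-scissors. *Nature* 418, 171–174.

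Levin, S. A. (1974). Dispersion and population interactions. *Am. Nat.* 108, 207–228.

Maistrenko, Y., Penkovsky, B. and Rosenblum, M. (2014). Solitary state at the edge of synchrony in ensembles with attractive and repulsive interactions. *Phys. Rev. E* 89, 060901.

May, R. M. and Leonard, W. J. (1975). Nonlinear aspects of competition between three species. *SIAM J. Appl. Math.* 29, 243–253.

Pearce, M. T., Agarwala, A. and Fisher, D. S. (2020). Stabilization of extensive fine-scale diversity by ecologically driven spatiotemporal chaos. *Proc. Natl. Acad. Sci. USA* 117, 14572–14583.

Pikovsky, A. and Nepomnyashchy, A. (2023). Chaos in coupled heteroclinic cycles and its piecewise-constant representation. *Physica D* 452, 133772. arXiv:2202.00288.

Reichenbach, T., Mobilia, M. and Frey, E. (2007). Mobility promotes and jeopardizes biodiversity in rock-paper-scissors games. *Nature* 448, 1046–1049.

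Roy, F., Barbier, M., Biroli, G. and Bunin, G. (2020). Complex interactions can create persistent fluctuations in high-diversity ecosystems. *PLoS Comput. Biol.* 16, e1007827. arXiv:1908.03348.

Schreiber, S. J. (2000). Criteria for $C^r$ robust permanence. *J. Differential Equations* 162, 400–426.

Schreiber, S. J. and Killingback, T. P. (2013). Spatial heterogeneity promotes coexistence of rock-paper-scissors metacommunities. *Theor. Popul. Biol.* 86, 1–11. arXiv:1207.0485.

Serrao, S. R. and Täuber, U. C. (2021). Stabilizing spiral structures in the asymmetric May–Leonard model. arXiv:2105.08126.

Tachikawa, M. (2003). Multiplicity of limit cycle attractors in coupled heteroclinic cycles. *Prog. Theor. Phys.* 109, 133–138.

Toupo, D. F. P. and Strogatz, S. H. (2015). Nonlinear dynamics of the rock-paper-scissors game with mutations. *Phys. Rev. E* 91, 052907.

## Appendix A: The bulk of the landscape

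Unsubscripted $\kappa$ and $C$ denote small and large positive constants that may change from line to line. Differential inequalities for maxima and minima over patches hold almost everywhere. They are obtained by differentiating at a patch where the extremum is attained.

Let $W^r$ be the denominator in (1). Write
$$\dot x_i^r=\gamma_i^rx_i^r+\iota_i^r,\qquad\gamma_i^r=\frac{f_i^r}{W^r}-1,\qquad\iota_i^r=\frac{\theta p_i^r}{W^r}.$$
Reproductive rates are bounded above and away from zero, and the landscape is well connected. Hence
$$-1\le\gamma_i^r\le C,\qquad\kappa y_i\le\iota_i^r\le Cy_i.\tag{A1}$$
Integration gives
$$x_i^r(t)\ge e^{-t}x_i^r(0),\qquad y_i(t)\le e^{Ct}y_i(0),\qquad x_i^r(t+1)\ge\kappa y_i(t).\tag{A2}$$

Fix a set $G$ of patches, the *bulk*, whose complement consists of $\alpha n$ patches with $0\le\alpha\le1/(2q)$. Then $G$ contains at least half of each habitat. Put $M_i=\max_{r\in G}x_i^r$. Since $y_i\le M_i+\alpha$,
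$$M_i(t)+\alpha\le e^{Ct}(M_i(0)+\alpha).\tag{A3}$$
When all frequencies are positive, define the *spread*
$$S=\max\big\{\log(x_i^r/x_i^s):\ i=1,2,3,\ \ r,s\in G\text{ in the same habitat}\big\}.$$

**Lemma 1 (transitions).** *For each $\zeta\in(0,1/2)$ there is a constant $C_\zeta$ with the following property. Let $0<\eta\le1/2$, $L\ge0$ and $K=C_\zeta\log(1/\eta)$. Then $K\ge1$, and if*
$$y_{k+1}(0)\ge\eta\quad\text{and}\quad M_{k-1}(0)+\alpha\le e^{-C_\zeta(K+L)},$$
*then $x_{k+1}^r(t)>1-\zeta$ for all $r\in G$ and $K\le t\le K+L$.*

*Proof.* Take $k=1$. In every patch,
$$f_2-w=x_1(f_2-f_1)+x_3(f_2-f_3)\ge\kappa(1-x_2)-Cx_3.$$
Thus $x_2f_2/w\ge\phi(x_2)-Cx_3$, where $\phi(z)=z+\kappa z(1-z)$ and $\kappa<1$ is small. The function $\phi$ is increasing on $[0,1]$.

The fraction in (1) is a weighted average of the numbers $x_2^sf_2^s/w^s$, with weights proportional to $d_{sr}w^s$. For $r\in G$, the patches outside $G$ have total weight at most $C\alpha$. Therefore $z=\min_{r\in G}x_2^r$ satisfies
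$$\dot z\ge\kappa z(1-z)-C(M_3+\alpha),\qquad z(1)\ge\kappa\eta,$$
where we use (A2) and fix one $\kappa$ for both inequalities.

If $C_\zeta$ is large, (A3) bounds the error term by $\kappa^2\eta\zeta/4$ on $[0,K+L]$. Then $\dot z\ge\kappa\zeta z/4$ whenever $\kappa\eta\le z\le1-\zeta/2$. Hence $z\ge1-\zeta/2$ from time $1+\frac4{\kappa\zeta}\log\frac1{\kappa\eta}$ until time $K+L$. The first of these times is at most $K$ if $C_\zeta$ is large. ∎

**Lemma 2 (near a pure state).** *There are constants $\kappa$, $S_0$ and $C_0\ge1$ such that the following holds for all sufficiently small $\varepsilon>0$. Put $\hat{\mathcal I}_i=\mathcal I_i+C_0\varepsilon$ and $\hat{\mathcal E}_i=\mathcal E_i-C_0\varepsilon>0$. If $\alpha\le\varepsilon$ and $x_k^r\ge1-\varepsilon$ for all $r\in G$ on $[0,T]$, then on $[0,T]$*
$$M_{k+1}(t)\le C_0e^{\hat{\mathcal I}_{k+1}t}\big(M_{k+1}(0)+\alpha\big),\tag{A4}$$
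$$M_{k-1}(t)\le C_0\big(e^{-\hat{\mathcal E}_{k-1}t}M_{k-1}(0)+\alpha\big),\tag{A5}$$
$$\min_{r\in G}x_{k+1}^r(t)\ge\kappa e^{\kappa t}\min_{r\in G}x_{k+1}^r(0),\tag{A6}$$
*and, for positive solutions,*
$$S(t)\le\max\{S_0,\ S(0)-\kappa t\}.\tag{A7}$$
*Every positive solution, whether near a pure state or not, satisfies $S(t)\le\max\{S_0,S(0)\}+C_0t$.*

*Proof.* For $r\in G$ we have $(1-d)W^r=1+O(\varepsilon)$. Hence
$$\dot x_{k+1}^r=-x_{k+1}^r+(1+O(\varepsilon))\sum_{s\in G}d_{sr}(1+b_{k+1}^s)\,x_{k+1}^s+R^r,\qquad0\le R^r\le C\alpha.$$
Let $v$ be the positive right eigenvector of $Q_{k+1}^+$, whose entries do not depend on $N$. Let $Y_+$ and $Y_-$ be the maximum and minimum of $x_{k+1}^r/v_r$ over $G$. Since $\sum_{s\notin G}d_{sr}\le\Lambda\varepsilon$ for $r\in G$,
$$\dot Y_+\le(\mathcal I_{k+1}+C\varepsilon)Y_++C\alpha,\qquad\dot Y_-\ge(\mathcal I_{k+1}-C\varepsilon)Y_-.$$
These give (A4) and (A6). The same argument with $Q_{k-1}^-$ gives (A5).

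Now let $(i,r,s)$ attain the maximum defining $S$. Patch $s$ minimizes $x_i$ among the bulk patches of its habitat, so $y_i\ge x_i^s/(2q)$. By (A1),
$$\dot S\le\gamma_i^r-\gamma_i^s+\frac{y_i}{x_i^s}\big(Ce^{-S}-\kappa\big).$$
The last term is at most $-\kappa/(4q)$ when $S\ge S_0:=\log(2C/\kappa)$. The difference $\gamma_i^r-\gamma_i^s$ is always bounded. Near a pure state it is $O(\varepsilon)$, because $r$ and $s$ share a habitat. Both claims about $S$ follow. ∎

## Appendix B: Arbitrary patches in a nearly pure landscape

Suppose that $y_k\ge1-\varepsilon_0$. Since $\pi_{sr}\le\Lambda/n$, we have $|p^r-\mathbf e_k|\le C\varepsilon_0$ for every $r$. Each patch therefore solves its test patch equation (3) up to an error $O(\varepsilon_0)$, and $\gamma_j^r=\gamma_j(x^r)+O(\varepsilon_0)$ for $j\ne k$. These errors are uniform in $r$, in $N$ and in the state of the patch.

We also use a standard fact. Let a continuous semiflow act on a compact metric space, and let a continuous function $\psi$ have positive integral against every invariant probability measure. Then there is $\tau>0$ such that
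$$\int_0^\tau\psi(x(t))\,dt\ge2\quad\text{along every orbit}.\tag{B1}$$
Otherwise, a limit of occupation measures of longer and longer orbit segments would be an invariant measure giving $\psi$ a nonpositive integral.

**Lemma 3 (recovery).** *There are $\varepsilon_0,\kappa_0\in(0,1)$ and $\nu\ge2$ with the following property. Suppose that the habitat of patch $r$ satisfies (R) and that $y_k\ge1-\varepsilon_0$ on $[0,T]$. Then $\mu^r=\min_ix_i^r$ satisfies*
$$\mu^r(t)\ge\kappa_0\min\{1,\ e^{\kappa_0t}\mu^r(0)^\nu\},\qquad0\le t\le T.$$

*Proof.* There are finitely many habitats and values of $k$, so it suffices to treat one habitat and $k=1$. The set $B=\{x_2x_3=0\}$ is compact and forward invariant for (3). As shown in the Results, every orbit in $B$ converges to $\mathbf e_1$ or $\hat x$, and (R) gives
$$\gamma_2(\mathbf e_1)>0,\qquad\gamma_2(\hat x)=0<\gamma_3(\hat x).$$
For large $\nu$, the function $\psi=(\nu-1)\gamma_2+\gamma_3$ is positive at both equilibria. Thus (B1) holds on $B$.

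Put $V=(x_2^r)^{\nu-1}x_3^r$. Immigration terms are nonnegative, and $x^r$ is close to $B$ when $V$ is small. By continuous dependence, there are $\eta,\varepsilon_0>0$ such that
$$V(t+\tau)\ge eV(t)\quad\text{whenever }V(t)\le\eta\text{ and }t+\tau\le T.$$
By (A2), we always have $V(t+s)\ge e^{-\nu s}V(t)$. Induction gives $V(j\tau)\ge\min\{e^jV(0),\eta e^{-\nu\tau}\}$ for $j\tau\le T$. Hence
$$\min\{x_2^r(t),x_3^r(t)\}\ge V(t)\ge\kappa\min\{1,\ e^{t/\tau}\mu^r(0)^\nu\}.$$
Finally, (A2) gives $x_1^r(t)\ge\mu^r(0)/e$ for $t\le1$ and $x_1^r(t)\ge\kappa$ for $1\le t\le T$. ∎

**Lemma 4 (flushing).** *Suppose that every habitat satisfies (F). There is $\varepsilon_0>0$ such that, if $y_k\ge1-\varepsilon_0$ on $[0,T]$, then the maximum over all patches, $Z=\max_rx_{k-1}^r$, satisfies*
$$Z(t)\le Ce^{-\kappa t}Z(0),\qquad0\le t\le T.$$

*Proof.* Take $k=1$. By (F), the planar system (3) has no interior equilibrium, and hence no periodic orbit. By the Poincaré recurrence and Poincaré–Bendixson theorems, its invariant measures are supported on equilibria. So (B1) holds for $\psi=-\gamma_3$ on the whole simplex, in each habitat.

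For small $\varepsilon_0$, continuous dependence gives $\int_t^{t+\tau}\gamma_3^r\le-1$ for every patch and every such interval in $[0,T]$. Variation of constants and (A1) yield
$$Z(t)\le Ce^{-\kappa t}Z(0)+C\int_0^te^{-\kappa(t-s)}y_3(s)\,ds.\tag{B2}$$
These constants remain valid when $\varepsilon_0$ is decreased.

We next bound $y_3$ in terms of $Z$. We have $(1-d)W^r=1+O(1-x_1^r+\varepsilon_0)$ and $f_3^s=1-c_3^s+O(1-x_1^s)$. Writing $\mathbf x_3=(x_3^r)_r$, it follows that
$$\big|\dot x_3^r-(Q_3^-\mathbf x_3)_r\big|\le C(1-x_1^r+\varepsilon_0)\,Z.$$
Let $\ell$ be the positive left eigenvector of $Q_3^-$, and put $Y=\frac1n\sum_r\ell_rx_3^r$, so that $\kappa y_3\le Y\le Cy_3$. The spatial mean of $1-x_1^r$ is at most $\varepsilon_0$. Therefore
$$\dot Y\le-\mathcal E_3Y+C\varepsilon_0Z.\tag{B3}$$

Fix $\chi>0$ smaller than both $\mathcal E_3$ and the rate in (B2), and let $Z^*=\sup_{0\le t\le T}e^{\chi t}Z(t)$. By (B3), $e^{\chi t}y_3(t)\le CZ(0)+C\varepsilon_0Z^*$. Substituting in (B2) gives $Z^*\le CZ(0)+C\varepsilon_0Z^*$. Choosing $\varepsilon_0$ with $C\varepsilon_0\le1/2$ completes the proof. ∎

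## Appendix C: Proofs of the theorems

Assume (2). Fix $\varepsilon\le0.05$ so small that Lemma 2 applies, that $2\varepsilon\le\varepsilon_0$ in whichever of Lemmas 3 and 4 is used, and that the numbers
$$\lambda_k=\hat{\mathcal E}_{k-1}/\hat{\mathcal I}_{k+1}$$
have geometric mean $\bar\lambda>1$. Choose $\omega_1,\omega_2,\omega_3\in(0,1)$ with
$$\lambda_k\omega_k=\bar\lambda\,\omega_{k+1},$$
and put $\zeta=\varepsilon/(4C_0)$. From now on, constants may depend on these choices.

**Lemma 5 (reigns).** *Suppose that $x_k^r(0)\ge1-\zeta$ for all $r\in G$ and that $M_{k+1}(0)+\alpha\le e^{-u}<\zeta$. Let $T\le\infty$ be the first time at which $M_{k+1}=\varepsilon/2$. Then $T\ge u/\hat{\mathcal I}_{k+1}-C$. Up to time $T$, the hypothesis of Lemma 2 holds, $y_k\ge1-2\varepsilon$, and*
$$\min_iM_i(t)\le C(e^{-\kappa u}+\alpha).\tag{C1}$$
*If $T<\infty$, then*
$$M_{k-1}(T)+\alpha\le C(e^{-\lambda_ku}+\alpha).\tag{C2}$$

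*Proof.* While the hypothesis of Lemma 2 holds, (A5) gives $M_{k-1}\le C_0(\zeta+\alpha)<\varepsilon/2$. Since $M_{k+1}\le\varepsilon/2$ up to time $T$, the hypothesis cannot fail before then. Inequality (A4) gives the bound on $T$, and (A5) then gives (C2). For (C1), use (A4) when $t\le u/(2\hat{\mathcal I}_{k+1})$ and (A5) afterwards. ∎

We call this interval a *reign* of strategy $k$.

### Proof of Theorem 1

Let $G$ be the complement of $J$. Put $\eta=\varepsilon e^{-S_0}/(4q)$, and let $K$ be the time in Lemma 1 for $\zeta$ and $\eta$. Fix a constant $S_1>S_0+C_0K$ that also exceeds the constant bound on $S(1)$ in Step 3. We then take $\alpha_0$ small enough for each of the finitely many requirements below.

*Step 1: the bulk cycles.* Let $\Omega_k$ be the set of positive states satisfying
$$\min_{r\in G}x_k^r\ge1-\zeta,\qquad M_{k+1}+\alpha\le\alpha^{\omega_k},\qquad S\le S_1.$$
Start in $\Omega_k$ and apply Lemma 5 with $u=\omega_k\log(1/\alpha)$. The reign is finite by (A6), and its length satisfies
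$$T\ge\kappa_1\log(1/\alpha)\tag{C3}$$
for a constant $\kappa_1>0$. For small $\alpha$, (A7) gives $S(T)\le S_0$.

At time $T$, some bulk patch has $x_{k+1}=\varepsilon/2$. All bulk patches of its habitat then have $x_{k+1}\ge\varepsilon e^{-S_0}/2$, so $y_{k+1}(T)\ge\eta$. By (C2), Lemma 1 applies at time $T$ with $L=0$. We call $[T,T+K]$ the *transition*. Throughout the transition, (C2) and (A3) give
$$M_{k-1}+\alpha\le C\big(\alpha^{\bar\lambda\omega_{k+1}}+\alpha\big)<\alpha^{\omega_{k+1}}.\tag{C4}$$
At its end, $x_{k+1}^r>1-\zeta$ on $G$, and $S\le S_0+C_0K<S_1$. As $k-1=k+2$ modulo $3$, the state lies in $\Omega_{k+1}$, with all three inequalities strict. Reigns and transitions therefore alternate forever, whatever happens inside $J$.

*Step 2: refuges stay diverse.* Put $\beta=\kappa_0\kappa_1/(2\nu)$. Let the habitat of patch $r$ satisfy (R), and suppose that $\mu^r\ge\alpha^{2\beta}$ at the start of a reign. By Lemma 3 and (C3), $\mu^r\ge\kappa_0$ at the end of that reign. By (A2),
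$$\mu^r\ge\rho_1:=\kappa_0e^{-K}>\alpha^{2\beta}$$
throughout the following transition, so the argument repeats. Lemma 3 now gives
$$\mu^r\ge\rho:=\kappa_0\rho_1^\nu$$
at all times from the end of the first reign onward.

*Step 3: proof of (a).* Initially $M_2=M_3=0$, so $M_i(1)+\alpha\le C\alpha$ for $i=2,3$ by (A3). For these $i$ and all $r\in G$, (A1) and (A2) give
$$0<\kappa y_i(0)\le x_i^r(1)\le Cy_i(0).$$
Also $x_1^r(1)\ge1/2$ on $G$. Thus $S(1)$ is bounded by a constant independent of $S_1$, and the state at time $1$ lies in $\Omega_1$. In the seeded patch, $\mu^r(1)\ge\alpha^\beta/e\ge\alpha^{2\beta}$. Step 2 gives $\mu^r\ge\rho$ eventually. Then $y_i\ge\rho/n$ for all $i$, and (A2) gives the bound in the other patches.

*Step 4: the attractor.* Assume the hypothesis of (b). Let $\Omega$ be the compact set of states in $\Omega_1$ with $\mu^r\ge\alpha^{2\beta}$ for all $r\in J$ and with every frequency at least $\alpha^2$.

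For a solution starting in $\Omega$, Step 2 gives $y_i\ge\rho\alpha$ from the end of the first reign onward. Since $K\ge1$, (A2) shows that every frequency is at least $\kappa\rho\alpha>\alpha^2$ at the start of each later reign. The same reasoning applies to the solutions of Step 3 with all of $J$ seeded, so $\Omega$ is nonempty. By (A6), every reign of a solution starting in $\Omega$ has length at most $C\log(1/\alpha)$.

After three reigns and three transitions, each such solution satisfies all the inequalities defining $\Omega$ strictly. It has therefore returned to the interior of $\Omega$, at a time between $3K$ and a uniform bound $T^*$. Let $\Phi_t$ be the flow of (1). The set
$$U=\bigcup_{t\ge0}\Phi_t(\Omega)=\bigcup_{0\le t\le T^*}\Phi_t(\Omega)$$
is compact, forward invariant, and consists of positive states. Each $\Phi_t$ is an open map on positive states, so
$$\Phi_{T^*}(U)\subset\bigcup_{t\ge0}\Phi_t(\operatorname{int}\Omega)\subset\operatorname{int}U.$$
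Hence $\mathcal A_J=\bigcap_{t\ge0}\Phi_t(U)$ is a coexistence attractor.

On $\mathcal A_J$, Step 2 gives $\mu^r\ge\rho$ for $r\in J$. For $r\in G$, (C1) and (C4) give $\mu^r\le C\alpha^\kappa<\rho$. The claims about reigns and the lower bound $y_i\ge\rho\alpha$ have been shown above.

*Step 5: the regional minima.* Number the reigns so that strategy $j$ modulo $3$ holds the $j$th reign, and let $e^{-u_j}$ be the value of $M_{j+1}+\alpha$ at its start. By (C2) and (A3),
$$e^{-u_{j+1}}\le C(e^{-\lambda_ju_j}+\alpha).$$
Suppose that $e^{-\lambda_ju_j}\ge\alpha$ for all large $j$. Then $z_j=u_j/\omega_j$ eventually satisfies $z_{j+1}\ge\bar\lambda z_j-C$. Since $z_j\ge\log(1/\alpha)>C/(\bar\lambda-1)$, this forces $z_j\to\infty$, contradicting $u_j\le\log(1/\alpha)$. Hence $e^{-u_j}\le C\alpha$ infinitely often. As $y_i\le M_i+\alpha$, the upper bound in (b) follows. ∎

### Proof of Theorem 2

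In Steps 1 and 2, $G$ is the set of all patches and $\alpha=0$. Put $\eta=\varepsilon/(2n)$ for part (a) and $\eta=\varepsilon/2$ for part (b). Let $K=C_\zeta\log(1/\eta)$. In part (a), $K$ depends on $n$, and we display this dependence explicitly.

*Step 1: one passage.* Suppose that $M_{k-1}\le e^{-u}$ at some time, where $u\ge CK$ for a sufficiently large $C$. We follow the solution through three stages.

First, wait until $M_{k+1}\ge\varepsilon/2$ in part (a), or until $y_{k+1}\ge\varepsilon/2$ in part (b). The wait may have length zero. While $M_{k-1}\le\varepsilon/2$ during the wait, we can use (A5) in part (a) and Lemma 4 in part (b) to obtain
$$M_{k-1}(t)\le Ce^{-\kappa t}e^{-u}<\varepsilon/2.$$
By continuity, this bound holds throughout the wait. If the wait never ends, the solution collapses. Otherwise it ends with $y_{k+1}\ge\eta$.

Second, apply Lemma 1 with $L=0$. After a further time $K$, every patch has $x_{k+1}>1-\zeta$. By (A3), $M_{k-1}\le e^{-u+CK}$ up to this time.

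Third, apply Lemma 5 to the reign of strategy $k+1$, whose invader is $k-1$. If this reign never ends, $M_k\to0$ by (A5), and the solution collapses. Otherwise it ends with
$$M_k\le e^{-u'},\qquad u'=\lambda_{k+1}u-CK.$$
This is the initial situation with $k+1$ in place of $k$. By (C1), throughout all three stages,
$$\min_iM_i\le Ce^{-\kappa(u-CK)}.\tag{C5}$$

*Step 2: uniform rarity implies collapse.* The quantities $z=u/\omega_{k+1}$ and $z'=u'/\omega_{k+2}$ satisfy $z'\ge\bar\lambda z-CK$. Hence there is a constant $C_1$ such that, if initially $u\ge C_1K$, then Step 1 can be repeated after every completed passage and the successive values of $u$ tend to infinity. Each passage lasts at least $K\ge1$. By (C5),
$$\text{a solution collapses if }\ \min_i\max_rx_i^r\le e^{-C_1K}\ \text{ at some time.}\tag{C6}$$
In part (a), $K\le C\log(2n)$ and $\max_rx_i^r\le ny_i$. This proves (a).

*Step 3: under (F), regional rarity implies uniform rarity.* In part (b), $K$ is independent of $N$. Choose $L$ so that the factor $Ce^{-\kappa L}$ in Lemma 4 is at most $e^{-C_1K}$. By Lemma 4 and (C6), a solution collapses if, for some $k$, we have $y_k\ge1-\varepsilon$ on an interval of length $L$.

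After a cyclic relabeling, suppose that $y_3(0)\le\delta$. Then $y_3\le\delta':=\delta e^{CL}$ on $[0,L]$. If $y_2<\varepsilon/2$ throughout $[0,L]$ and $\delta$ is small, then $y_1\ge1-\varepsilon$ on $[0,L]$, and the solution collapses.

Otherwise, $y_2(t_0)\ge\varepsilon/2$ for some $t_0\le L$. Now take
$$G=\{r:\ x_3^r(t_0)\le\sqrt{\delta'}\}.$$
Markov's inequality gives $\alpha\le\sqrt{\delta'}$. For small $\delta$, Lemma 1 applies at time $t_0$ and gives
$$y_2\ge(1-\alpha)(1-\zeta)\ge1-\varepsilon\quad\text{on }[t_0+K,\ t_0+K+L].$$
Again the solution collapses. None of the requirements on $\delta$ depends on $N$, which proves (b). ∎
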